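\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gcor}{\mathrm{gCor}_n}
\newcommand{\pto}{\stackrel{p}{\to}}

\begin{document}

\title{\bf Graph Correlation of Nearest-Neighbor Graphs Measures Conformal Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the spectral graph correlation of Wen, Wang and Zhu measures when it is applied, as in their comparison of 3D shapes, to two $k$-nearest-neighbor graphs on $n$ points. These graphs have no fixed generating kernel, so the existing theory does not cover them. We show that, as the embedding dimension $d$ diverges, the estimated kernel approaches an explicit radial kernel whose profile does not depend on the shape. For two surfaces and $d=o(n/k)$, the correlation converges to the mean of $(2/\pi)\arccos|\mu|$, where $\mu$ is the Beltrami coefficient of the vertex correspondence. We find the limit in every dimension and for $d$ up to $n$. It equals one exactly when the correspondence is conformal. After the best matching of vertices, the correlation tends to one for any two closed manifolds of equal dimension, and stays away from one otherwise. The results require a lower bound on $d$ for the adjacency matrix. For the normalized Laplacian they hold for every diverging $d$.
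\end{abstract}

\section{Introduction}

Many networks in data analysis are built from point clouds by joining each point to its nearest neighbors. When two clouds describe the same objects, a correlation between their graphs is an attractive measure of similarity, because it needs no common coordinate system. To interpret such a number, one has to know what it estimates.

\citet{wen2023} define a graph correlation from truncated spectral decompositions of two adjacency matrices. For latent position random graphs with fixed kernels, its target is a normalized Hilbert--Schmidt independence criterion (HSIC). \citet{wen2026} extend the construction to several graphs and give convergence rates, again for fixed kernels. However, the first application in \citet{wen2023} is to nearest-neighbor graphs of animal surfaces, where a large correlation is read as similarity of shape. The edges of these graphs shrink as the sample grows, and there is no fixed kernel with which to define the target. To our knowledge, the limit of the statistic in this setting has not been studied.

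Several lines of work are close to this question. \citet{friedman1983} measure association by counting the edges common to two neighbor graphs. It is known that a nearest-neighbor graph sees the metric rescaled by the sampling density \citep{alamgir2012,berry2019}. \citet{burago2014}, \citet{garcia2020} and \citet{calder2022} prove spectral convergence of graph Laplacians by comparing discrete and continuous energies, and we use their comparison scheme. Their eigenvector bounds depend on eigengaps, whereas we need an arbitrarily large block of singular vectors of a directed, unnormalized matrix. \citet{kumar2021} develops semiclassical analysis for graph Laplacians. For a smooth map between two manifolds, with no graph involved, the overlap of large spectral projectors follows from standard semiclassical calculus \citep{zworski2012}. That overlap is the squared norm of a truncated functional map \citep{ovsjanikov2012}, and \citet{melzi2019} relate orthogonality of such truncations to isometry.

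Our contributions are the following.
\begin{itemize}
\item We identify the kernel that the method selects on a nearest-neighbor graph. The result needs no eigengap and allows embedding dimensions up to $n$.
\item We compute the limit of the graph correlation. It is an average of the conformal distortion of the vertex correspondence, with a closed form on surfaces.
\item We show that, once the correspondence may be chosen, dimension is the only obstruction to perfect correlation.
\end{itemize}

Section~\ref{sec2} describes the model and the statistic, and Section~\ref{sec3} states the main results. Section~\ref{sec4} treats the normalized Laplacian and matched graphs. Section~\ref{sec5} gives examples, and Section~\ref{sec6} discusses limitations. All proofs are in the Supplementary Material.

\section{Correlation of Nearest-Neighbor Graphs}\label{sec2}

\subsection{Nearest-Neighbor Graphs}

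\begin{assumption}\label{a1}
The points $x_1,\dots,x_n$ are independent with law $P$ on a compact, connected, smooth $m$-dimensional submanifold $M$ of a Euclidean space. Here $m\ge1$, $M$ has no boundary, and $P$ has a smooth positive density $p$ with respect to volume.
\end{assumption}

Set $A_{ij}=1$ if $x_j$ is among the $k$ other points closest to $x_i$ in Euclidean distance, and $A_{ij}=0$ otherwise. Every row of $\A=(A_{ij})$ sums to $k$. Let $g_0$ be the induced metric on $M$, and put $g=p^{2/m}g_0$. The Riemannian volume of $g$ is $P$. We write $\varrho$ for the geodesic distance of $g$, and $\varrho_{ij}=\varrho(x_i,x_j)$.

For two graphs $G_1$ and $G_2$, we observe independent copies $(x_i,y_i)$ of a pair $(x,y)$ and use the same $k$ in both. Each marginal satisfies Assumption~\ref{a1}, and indices $1$ and $2$ distinguish the associated objects.

\subsection{Graph Correlation}

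We recall the statistic of \citet{wen2023}. Let $\hat\K$ be the matrix obtained by keeping the $d$ largest eigenvalues in the spectral decomposition of $(\A^\top\A)^{1/2}$. Ties, both here and among neighbors, may be broken arbitrarily. The U-centered matrix $\widetilde\K$ has zero diagonal and off-diagonal entries
\[
\widetilde K_{ij}=\hat K_{ij}-\frac{\sum_l\hat K_{il}+\sum_l\hat K_{lj}}{n-2}+\frac{\sum_{l,l'}\hat K_{ll'}}{(n-1)(n-2)}.
\]
If $\widetilde\K$ is computed from $G_1$ and $\widetilde\bL$ from $G_2$, then
\[
\gcor(G_1,G_2)=\frac{\langle\widetilde\K,\widetilde\bL\rangle_F}{\|\widetilde\K\|_F\,\|\widetilde\bL\|_F},
\]
where the subscript denotes the Frobenius inner product and norm.

\begin{assumption}\label{a2}
As $n\to\infty$, we have $k/\log n\to\infty$ and $k/n\to0$. The embedding dimension satisfies $d\le n$, $d\to\infty$ and $dk/n\to c\in[0,\infty]$.
\end{assumption}

\begin{assumption}\label{a3}
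$(dk/n)^{2/m}\,k/\log n\to\infty$.
\end{assumption}

\begin{remark}
The consistency theorem of \citet{wen2023} also takes $d\to\infty$. Convergence of $dk/n$ can always be arranged along subsequences. Assumption~\ref{a3} controls the fluctuation of the in-degrees. It is automatic if $c>0$, and it holds for every diverging $d$ if $k\ge n^{2/(m+2)}(\log n)^{m/(m+2)}$. On a surface the latter condition is $k\ge(n\log n)^{1/2}$. Section~\ref{sec41} removes Assumption~\ref{a3} by normalizing the matrix.
\end{remark}

\section{Limits of Sample Graph Correlations}\label{sec3}

\subsection{Approximation of the Kernel Matrix}

Let $\B\subset\mR^m$ be the centered ball of volume one, let $r_0$ be its radius, and let
\[
\Lambda(\xi)=\int_\B e^{-2\pi \mathrm{i}\,z\cdot\xi}\,dz
\]
be its Fourier transform. This function is real, radial and analytic. It vanishes at infinity, and $|\Lambda(\xi)|<\Lambda(0)=1$ for $\xi\ne0$. Hence $\mathrm{vol}\{|\Lambda|>t\}$ decreases continuously and strictly from $\infty$ to $0$ as $t$ crosses $(0,1)$. For $0<c<\infty$, let $t_c$ be the level at which this volume equals $c$, and put $t_\infty=0$. Define a frequency profile $\sigma_c$ and a bandwidth $h$ by
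\[
\begin{array}{lll}
\sigma_0=\one_\B, & h=d^{-1/m}, & \text{if } c=0,\\[4pt]
\sigma_c=N_c^{-1}|\Lambda|\,\one\{|\Lambda|>t_c\}, & h=(k/n)^{1/m}, & \text{if } c>0,
\end{array}
\]
where the constant $N_c$ makes $\|\sigma_c\|_2=1$. Let $\kappa_c$ be the inverse Fourier transform of $\sigma_c$. In particular, $\kappa_0=\Lambda$ is a Bessel kernel.

For a radial function $u\in L^2(\mR^m)$, write $u(t)$ for its value at radius $t$. Let $\T_h[u]$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries
\[
\T_h[u]_{ij}=n^{-1}h^{-m/2}\,u(\varrho_{ij}/h).
\]

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a3},
\[
\bigl\|\,\widetilde\K/\|\widetilde\K\|_F-\T_h[\kappa_c]\,\bigr\|_F\pto0.
\]
The same holds with $\hat\K$ in place of $\widetilde\K$.
\end{theorem}

Thus the method computes a normalized HSIC with a shrinking bandwidth. The profile of its kernel depends only on $m$ and $c$.

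\subsection{Definition}

\begin{definition}[Correspondence]
Let $m_1=m_2=m$. A \emph{correspondence} is a Borel map $F:M_1\to M_2$ that sends $P_1$ to $P_2$ and has the following property. There are countably many disjoint Borel sets $E_l$, covering almost all of $M_1$, such that $F$ is injective on their union and agrees on each $E_l$ with a $C^1$ map $F_l$ defined near $E_l$. On $E_l$ we put $DF=DF_l$, written in orthonormal bases of the tangent spaces, and
\[
J(x)=|\det DF(x)|^{-1/m}\,DF(x).
\]
We call $F$ \emph{conformal} if $J(x)$ is orthogonal almost everywhere.
\end{definition}

The determinant is nonzero almost everywhere, as shown in the proof of Theorem~\ref{t2}. Every smooth diffeomorphism is a correspondence when $P_2$ is the image of $P_1$. Cuts are also allowed, so $M_1$ and $M_2$ may have different topologies.

\begin{definition}[Overlap]
For an $m\times m$ matrix $J$ with $|\det J|=1$, let
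\[
\Omega_c(J)=\int_{\mR^m}\sigma_c(\xi)\,\sigma_c(J\xi)\,d\xi .
\]
\end{definition}

Because $\sigma_c$ is radial, $\Omega_c(J)$ depends only on the singular values of $J$. For $c=0$ it is $\mathrm{vol}(\B\cap J\B)$, the volume shared by a ball and an ellipsoid of volume one.

\subsection{Main Results}

\begin{theorem}\label{t2}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $y=F(x)$ for a correspondence $F$.
\begin{itemize}
\item[(i)] $\gcor(G_1,G_2)\pto\E\,\Omega_c\{J(x)\}$. The limit lies in $(0,1]$, and it equals $1$ if and only if $F$ is conformal.
\item[(ii)] If $c=0$, the graph correlation is asymptotically the fraction of common edges:
\[
\gcor(G_1,G_2)-\frac{\langle\A_1,\A_2\rangle_F}{nk}\pto0 .
\]
\item[(iii)] If $c=0$ and $m=2$, and $\ell_1(x)\ge\ell_2(x)$ are the singular values of $DF(x)$, then
\begin{equation}\label{arccos}
\gcor(G_1,G_2)\pto\frac2\pi\,\E\arccos|\mu(x)|,\qquad |\mu|=\frac{\ell_1-\ell_2}{\ell_1+\ell_2}.
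\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}[Magnitude interpretation]
The quantity $|\mu|$ is the modulus of the Beltrami coefficient, the usual measure of angle distortion. The limit in \eqref{arccos} lies between $1-\E|\mu|$ and $1-(2/\pi)\E|\mu|$. A limit of $0.9$ therefore means that the average distortion is between $0.10$ and $0.16$. Local changes of size have no effect. Part (ii) compares two different scales: the retained singular vectors vary over distances much longer than an edge, yet they reproduce the edge overlap.
\end{remark}

The next theorem covers arbitrary joint laws. Let $y$ and $y^*$ be conditionally independent and identically distributed given $x$.

\begin{theorem}\label{t3}
Suppose Assumptions~\ref{a1}--\ref{a3} hold for both graphs. Then
\[
|\gcor(G_1,G_2)|\le\mathbb{P}(y=y^*)^{1/2}+o_p(1).
\]
\end{theorem}

\begin{remark}
A limit of one forces $y$ to be a function of $x$. If the conditional law of $y$ has no atoms, the limit is zero however strong the dependence is. The equivalence between zero correlation and independence, which holds for fixed universal kernels, therefore does not carry over to nearest-neighbor graphs. This concerns the value of the coefficient and does not determine the power of a permutation test.
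\end{remark}

\section{Extensions}\label{sec4}

\subsection{Extension to the Normalized Laplacian}\label{sec41}

Symmetrize the graph by $\bar A_{ij}=\max(A_{ij},A_{ji})$, and let $D_i=\sum_j\bar A_{ij}$. Its normalized Laplacian, in the convention of \citet{wen2023}, has entries $\bar A_{ij}/(D_iD_j)^{1/2}$. The \emph{Laplacian version} of the statistic uses this matrix in place of $\A$ in the definition of $\hat\K$.

\begin{theorem}\label{t4}
For the Laplacian version, Theorems~\ref{t1}--\ref{t3} hold without Assumption~\ref{a3}.
\end{theorem}

\subsection{Extension to Matched Graphs}

Different shapes seldom come with a correspondence, so their vertices are matched before the correlation is computed. For a permutation $\varphi$, let $\gcor^\varphi$ be the statistic with $\widetilde L_{ij}$ replaced by $\widetilde L_{\varphi(i)\varphi(j)}$.

\begin{theorem}\label{t5}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold for both graphs, and also Assumption~\ref{a3} if the adjacency version is used. The joint law of $(x,y)$ is arbitrary.
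\begin{itemize}
\item[(i)] Let $F$ be a correspondence, and let $\varphi$ be a permutation, possibly depending on the data, such that
\[
\frac1n\sum_{i=1}^n\min\bigl\{1,\varrho_2(y_{\varphi(i)},F(x_i))/h\bigr\}\pto0 .
\]
Then $\gcor^\varphi\pto\E\,\Omega_c\{J(x)\}$.
\item[(ii)] If $m_1=m_2$, there is a conformal correspondence from $(M_1,P_1)$ to $(M_2,P_2)$, and $\max_\varphi\gcor^\varphi\pto1$. If $m_1=m_2\ge2$, every number in $(0,1]$ is the limit in Theorem~\ref{t2}(i) for some correspondence.
\item[(iii)] If $m_1\ne m_2$, there is $\tau_0>0$, depending only on $m_1$, $m_2$ and $c$, such that $\max_\varphi\gcor^\varphi\le1-\tau_0$ with probability tending to one.
\end{itemize}
\end{theorem}

Part (ii) applies, for instance, to independent uniform samples from a sphere and a torus. The correspondence constructed there is generally discontinuous.

\section{Examples}\label{sec5}

\noindent\textbf{Example 1 (One shape, two labelings).} Let $x$ be uniform on the flat torus $\mR^2/\mathbb{Z}^2$, embedded isometrically in $\mR^4$, and let $F(z_1,z_2)=(z_1+tz_2,z_2)$ for an integer $t\ge1$. The two graphs have the same distribution. Here $|\mu|=t/(t^2+4)^{1/2}$, so the limit in \eqref{arccos} is $(2/\pi)\arctan(2/t)$. This is about $0.705$ for $t=1$ and exactly $1/2$ for $t=2$.

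\medskip
\noindent\textbf{Example 2 (Two shapes, perfect correlation).} Let $M_1$ and $M_2$ be smooth surfaces of genus zero in $\mR^3$, such as an idealized horse and cat. The uniformization theorem gives a smooth conformal diffeomorphism $F$ between them. With $y=F(x)$, the graph correlation tends to one.

\section{Discussion}\label{sec6}

On nearest-neighbor graphs with a diverging embedding dimension, graph correlation measures how well the vertex correspondence preserves angles. This suggests a reading of the experiment in \citet{wen2023}. Poses of one species were compared through their anatomical correspondence, while different species were aligned by optimal transport. The contrast between the two groups may therefore reflect the two kinds of correspondence. Our results are asymptotic and we have run no simulations, so we do not claim numerical accuracy at their values $n=1000$, $k=20$ and $d=10$.

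We have not treated bounded $k$ or bounded $d$, and we give no convergence rates. We expect that irregular in-degrees localize the leading singular vectors of the adjacency matrix when $k$ and $d$ are both small. We have not proved this, and we do not claim that Assumption~\ref{a3} is sharp.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{ext} states three published results, and Section~\ref{int} contains the proofs. Integrals, gradients and norms on $M$ refer to $g$ and $P$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the Laplace--Beltrami eigenvalues of $(M,g)$, with orthonormal eigenfunctions $\psi_l$. Constants $C$ do not depend on $n$.

\section{External Results}\label{ext}

\begin{lemma}[Sections 3 and 5 of \citealp{burago2014}]\label{bik}
Let $\omega_m$ be the volume of the ball of radius one in $\mR^m$, and define
\[
\mathcal D_t(f)=\frac{m+2}{\omega_mt^{m+2}}\iint_{\varrho(x,x')<t}\{f(x)-f(x')\}^2 .
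\]
For all sufficiently small $t$, we have $\mathcal D_t(f)\le(1+Ct)\|\nabla f\|^2$ for every $f\in H^1(M)$. Moreover, for every $f\in L^2(M)$ there is $f_t\in H^1(M)$ with
\[
\|\nabla f_t\|^2\le(1+Ct)\mathcal D_t(f),\qquad\|f-f_t\|^2\le Ct^2\mathcal D_t(f).
\]
\end{lemma}

\begin{lemma}[Local Weyl law, \citealp{hormander1968}]\label{weyl}
For each fixed $R$, uniformly over $\varrho(x,x')\le R/\lambda$ as $\lambda\to\infty$,
\[
\sum_{\lambda_l\le\lambda^2}\psi_l(x)\psi_l(x')=(2\pi)^{-m}\int_{|\xi|\le\lambda}e^{\mathrm{i}\varrho(x,x')\xi_1}\,d\xi+O(\lambda^{m-1}).
\]
In particular, since $M$ has volume one, $\lambda_l\sim(2\pi r_0)^2\,l^{2/m}$.
\end{lemma}

\begin{lemma}[Theorem 1 of \citealp{alberti1991}]\label{alberti}
Let $O\subset\mR^m$ be open and bounded, let $V:O\to\mR^m$ be Borel, and let $\tau>0$. There is $f\in C^1(O)$ such that $\nabla f=V$ outside a set of volume at most $\tau$.
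\end{lemma}

\section{Internal Results}\label{int}

We treat the two versions together, so the proofs of Theorems~\ref{t1}--\ref{t3} also prove Theorem~\ref{t4}. For the adjacency version, put $\W=\A/k$ and $w_i=1$. For the Laplacian version, put $W_{ij}=\bar A_{ij}/(D_iD_j)^{1/2}$ and $w_i=(D_i/k)^{1/2}$. In both cases $\W w=w$. Let $\bH=\W^\top\W$, and let $s_1\ge\dots\ge s_n$ be the singular values of $\W$. Scaling does not affect the statements, so we compute $\hat\K$ from $\W$.

Put $\eps=(k/n)^{1/m}$ and $r=r_0\eps$. Then $h\to0$, and $h\ge\eps$ for large $n$. Products and quotients of vectors are entrywise. A \emph{test function} is a continuous, compactly supported, radial function on $\mR^m$. We often use the fact that, in normal coordinates on a ball of radius $t$, the metric $g$ is Euclidean up to a factor $1+O(t^2)$, uniformly in the center.

\begin{lemma}\label{sampling}
Let $h\to0$ be any sequence with $h\ge\eps$.
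\begin{itemize}
\item[(i)] Let $\Xi_n$ be a function of two observations $(x,y)$ and $(x',y')$ with $|\Xi_n|\le Ch^{-m}\one\{\varrho(x,x')\le Ch\}$. Its average over pairs $i\ne j$ is $\E\,\Xi_n+o_p(1)$.
\item[(ii)] For every radial $u\in L^2(\mR^m)$, we have $\iint u(\varrho/h)^2\le Ch^m\|u\|_2^2$ with $C$ independent of $u$, and $\|\T_h[u]\|_F\pto\|u\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
The conditional mean of $|\Xi_n|$ given either observation is bounded, and $\E\,\Xi_n^2=O(h^{-m})$. The variance of the average is therefore $O(n^{-1}+n^{-2}h^{-m})$, which proves (i). In geodesic polar coordinates, $\varrho(x,x')$ has a density bounded by $Ct^{m-1}$. This gives the inequality in (ii). The convergence follows from (i) for test functions. It extends to all $u$ by approximation, because $\E\|\T_h[u]\|_F^2\le C\|u\|_2^2$.
\end{proof}

Choose $\eta\to0$ with $\eta^mk/\log n\to\infty$. Partition $M$ into the Voronoi cells $Z_a$ of a maximal $(\eta\eps/2)$-separated set. Each cell has diameter at most $\eta\eps$ and mass at least $(\eta\eps)^m/C$. Let $n_a$ be the number of sample points in $Z_a$. Put $\delta=C_0\{\eps+(\log n/k)^{1/2}\}$ for a large constant $C_0$. Finally, let $b=\one_\B*\one_\B$, and let $b_l$ be its $l$-fold convolution. Each $b_l$ is a test function with Fourier transform $\Lambda^{2l}$.

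\begin{lemma}\label{good}
With probability tending to one, the following hold with deterministic error terms that are uniform in $i$, $j$ and $a$.
\begin{itemize}
\item[(i)] For $i\ne j$, $A_{ij}=1$ if $\varrho_{ij}\le(1-\delta)r$, and $A_{ij}=0$ if $\varrho_{ij}>(1+\delta)r$. For each $i$, at most $C\delta k$ indices $j$ lie between these two distances.
\item[(ii)] $n_a=\{1+o(1)\}nP(Z_a)$. Every ball of radius $t\in[r/4,1]$ contains between $nt^m/C$ and $Cnt^m$ sample points.
\item[(iii)] $w_i=1+O(\delta)$ and $s_1\le2$. For each fixed $l\ge1$,
\[
k(\bH^l)_{ij}=b_l(\varrho_{ij}/\eps)+o(1),
\]
and this entry vanishes if $\varrho_{ij}>2l(1+\delta)r$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\varrho(x,x')=p(x)^{1/m}|x-x'|\{1+O(|x-x'|)\}$ uniformly. The Euclidean balls about $x_i$ of radii $p(x_i)^{-1/m}(1\pm\delta/2)r$ thus have mass $(k/n)(1\pm\delta/2)^m\{1+O(\eps)\}$. For large $C_0$, Chernoff's inequality shows that, with probability $1-O(n^{-2})$, the smaller ball contains fewer than $k$ other points and the larger contains more than $k$. The shell in (i) has expected count $O(\delta k)$, and $\delta k/\log n\to\infty$. Chernoff's inequality and a union bound give (i). They also give the cell counts in (ii), since $nP(Z_a)/\log n\to\infty$ uniformly. The ball counts follow by squeezing a ball between unions of cells.

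By (i), every in-degree and every $D_i$ equals $k\{1+O(\delta)\}$. This bounds $w$ and the row and column sums of $\W$, and hence $s_1$. Up to a factor $1+O(\delta)$, the number $k^2H_{ij}$ counts the vertices with an edge to both $i$ and $j$. By (i) and (ii), this count is $nP\{x:\varrho(x,x_i)\le r,\ \varrho(x,x_j)\le r\}+o(k)$, which is $k\{b(\varrho_{ij}/\eps)+o(1)\}$. This proves the case $l=1$. Each entry of $\bH^l\bH$ is a sum of $O(k)$ nonzero terms. Induction, (ii) and uniform continuity therefore give
\begin{align*}
k(\bH^{l+1})_{ij}&=\eps^{-m}\int b_l\{\varrho(x_i,x)/\eps\}\,b\{\varrho(x,x_j)/\eps\}\,dP(x)+o(1)\\
&=b_{l+1}(\varrho_{ij}/\eps)+o(1).
\end{align*}
The support statement follows from (i).
\end{proof}

From now on we work on this event. For $v\in\mR^n$, put $\|v\|_n^2=n^{-1}\sum_iv_i^2$ and
\[
Q(v)=\|v\|_n^2-\|\W v\|_n^2,\qquad \cE(v)=\frac1{2n}\sum_{i,j}H_{ij}(v_i-v_j)^2 .
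\]
For $f\in L^2(M)$, let $(\mathcal Rf)_i$ be the mean of $f$ over the cell containing $x_i$. For $v\in\mR^n$, let $\mathcal Iv$ be the function whose value on each cell is the mean of $v$ over the sample points in that cell.

\begin{lemma}\label{forms}
Let $c=0$. Put $\theta=\eps^2\lambda_d$ and $\beta=\frac12\int b(z)z_1^2\,dz$. Then $\theta\to0$ and, uniformly in $v\in\mR^n$ and $f\in H^1(M)$,
\begin{align}
|Q(wv)-\cE(v)|&\le o(1)\{\cE(v)+\theta\|v\|_n^2\},\label{f1}\\
\cE(\mathcal Rf)&\le\{1+o(1)\}\beta\eps^2\|\nabla f\|^2,\label{f2}\\
\beta\eps^2\textstyle\sum_l\min(\lambda_l,\lambda_d)\langle\mathcal Iv,\psi_l\rangle^2&\le\{1+o(1)\}\cE(v),\label{f3}\\
\bigl|\|\mathcal Rf\|_n^2-\|f\|^2\bigr|&\le o(1)\|f\|^2+C\eps^2\|\nabla f\|^2,\label{f4}\\
\bigl|\|\mathcal Iv\|^2-\|v\|_n^2\bigr|&\le o(1)\|v\|_n^2+C\cE(v).\label{f5}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{weyl}, $\theta\asymp(dk/n)^{2/m}\to0$.

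\textbf{Step 1: A local Poincar\'e inequality.} Let $(S_{ij})$ be symmetric and nonnegative, with row sums at most one, and zero whenever $\varrho_{ij}>3r/2$. We claim that
\begin{equation}\label{poinc}
n^{-1}\sum_{i,j}S_{ij}(v_i-v_j)^2\le C\cE(v).
\end{equation}
Suppose $\varrho_{ij}\le3r/2$. At least $k/C$ sample points $x_l$ lie within $r/4$ of the midpoint of $x_i$ and $x_j$. They are within $r$ of both, so $kH_{il}$ and $kH_{jl}$ are at least $b(r_0)/2>0$. Average the inequality $(v_i-v_j)^2\le2(v_i-v_l)^2+2(v_j-v_l)^2$ over these $l$. This gives $(v_i-v_j)^2\le C(e_i+e_j)$, where $e_i=\sum_lH_{il}(v_i-v_l)^2$. Summing against $S_{ij}$ proves \eqref{poinc}.

\textbf{Step 2: Proof of \eqref{f1}.} For the Laplacian version, $\bH w=w$, so
\[
Q(wv)=\frac1{2n}\sum_{i,j}H_{ij}w_iw_j(v_i-v_j)^2=\{1+O(\delta)\}\cE(v).
\]
For the adjacency version, the rows of $\W$ sum to one, so $\cE(v)=n^{-1}\sum_{i,j}W_{ij}v_j^2-\|\W v\|_n^2$. Hence
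\[
\cE(v)-Q(v)=\frac1{2n}\sum_{i,j}(W_{ij}-W_{ji})(v_j-v_i)(v_j+v_i).
\]
By Lemma~\ref{good}(i), the matrix with entries $|W_{ij}-W_{ji}|$ has row sums at most $C\delta$. The Cauchy--Schwarz inequality and \eqref{poinc} give
\[
|\cE(v)-Q(v)|\le C\{\delta\cE(v)\}^{1/2}\{\delta\|v\|_n^2\}^{1/2}\le C\delta\theta^{-1/2}\{\cE(v)+\theta\|v\|_n^2\}.
\]
Finally, $\delta^2/\theta\le C\{1/\lambda_d+\log n/(k\theta)\}\to0$. This is the only use of Assumption~\ref{a3}.

\textbf{Step 3: Proof of \eqref{f2} and \eqref{f3}.} Put $b_-=(b-\zeta)_+$ and $b_+=b+\zeta\one_{3\B}$. By Lemma~\ref{good}(iii), we can choose $\zeta\to0$ so that
\[
b_-\{\varrho(x,x')/\eps\}\le kH_{ij}\le b_+\{\varrho(x,x')/\eps\}
\]
whenever $x$ is in the cell of $x_i$ and $x'$ is in the cell of $x_j$. Define
\[
\cE_\pm(f)=\frac1{2\eps^m}\iint b_\pm(\varrho/\eps)\{f(x)-f(x')\}^2 .
\]
Apply Jensen's inequality on each pair of cells, and use Lemma~\ref{good}(ii) and $k=n\eps^m$. We obtain
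\[
\cE(\mathcal Rf)\le\{1+o(1)\}\cE_+(f),\qquad\cE_-(\mathcal Iv)\le\{1+o(1)\}\cE(v).
\]
The functions $b_\pm$ are radially nonincreasing, so they are positive mixtures of indicators of balls. Thus $\cE_\pm(f)$ is $\beta_\pm\eps^2$ times an average of $\mathcal D_t(f)$ over $0<t\le3r$, where $\beta_\pm=\frac12\int b_\pm z_1^2\,dz\to\beta$. The first part of Lemma~\ref{bik} gives \eqref{f2}. Its second part and the triangle inequality give, for $t\le3r$ and $f\in L^2(M)$,
\begin{align*}
\Bigl\{\sum_l\min(\lambda_l,\lambda_d)\langle f,\psi_l\rangle^2\Bigr\}^{1/2}&\le\|\nabla f_t\|+\lambda_d^{1/2}\|f-f_t\|\\
&\le(1+C\eps+C\theta^{1/2})\,\mathcal D_t(f)^{1/2}.
\end{align*}
This proves \eqref{f3}.

\textbf{Step 4: Proof of \eqref{f4} and \eqref{f5}.} Let $\bar f$ and $\bar v$ be the orthogonal projections of $f$ and $v$ obtained by averaging within cells. By Lemma~\ref{good}(ii), $\|\mathcal Rf\|_n^2=\{1+o(1)\}\|\bar f\|^2$ and $\|\mathcal Iv\|^2=\{1+o(1)\}\|\bar v\|_n^2$. Moreover,
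\[
\|f-\bar f\|^2=\sum_a\frac{1}{2P(Z_a)}\iint_{Z_a\times Z_a}\{f(x)-f(x')\}^2\le C(\eta\eps)^2\mathcal D_{2\eta\eps}(f),
\]
which is at most $C\eps^2\|\nabla f\|^2$. Finally, apply \eqref{poinc} with $S_{ij}=1/n_a$ for pairs in the same cell $Z_a$, and $S_{ij}=0$ otherwise. This gives $\|v-\bar v\|_n^2\le C\cE(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Steps 1--4 treat $\hat\K$ when $c=0$, Step 5 treats $c>0$, and Step 6 deals with centering. Let $v^{(1)},\dots,v^{(d)}$ be the retained eigenvectors of $\bH$, orthonormal for $\|\cdot\|_n$. Let $\Pi=n^{-1}\sum_{j\le d}v^{(j)}v^{(j)\top}$ be the projector onto their span.

\textbf{Step 1: Upper bounds on the energies.} Fix $j\le d$ and take $f$ in the span of $\psi_1,\dots,\psi_j$. By \eqref{f1}, \eqref{f2} and \eqref{f4},
\[
\|w\mathcal Rf\|_n^2=\{1+o(1)\}\|f\|^2,\qquad Q(w\mathcal Rf)\le\{\beta\eps^2\lambda_j+o(\theta)\}\|f\|^2 .
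\]
The min--max principle gives the upper bound in
\begin{equation}\label{eig}
-o(\theta)\le1-s_j^2=Q(v^{(j)})\le\beta\eps^2\lambda_j+o(\theta),
\end{equation}
and \eqref{f1} gives the lower bound. Both are uniform in $j\le d$. In particular, $\|\hat\K-\Pi\|_F^2=o(d)$.

\textbf{Step 2: The low modes are almost filled.} We use a bathtub argument in the manner of \citet{li1983}. For $v$ in the range of $\Pi$, \eqref{f1} and \eqref{eig} give
\[
\cE(v/w)\le Q(v)+o(\theta)\|v\|_n^2\le C\theta\|v\|_n^2 .
\]
By \eqref{f5}, the Gram matrix of the functions $f_j=\mathcal I(v^{(j)}/w)$, $j\le d$, is then within $o(1)$ of the identity in operator norm. Put $\gamma_l=\sum_{j\le d}\langle f_j,\psi_l\rangle^2$. It follows that
\[
0\le\gamma_l\le1+o(1),\qquad\sum_l\gamma_l=d+o(d).
\]
Summing \eqref{f3} over the vectors $v^{(j)}/w$ and using \eqref{eig}, we get
\[
\sum_l\min(\lambda_l,\lambda_d)\gamma_l\le\sum_{l\le d}\lambda_l+o(d\lambda_d).
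\]
The left side equals $\lambda_d\sum_l\gamma_l-\sum_{l\le d}(\lambda_d-\lambda_l)\gamma_l$. Therefore
\[
\sum_{l\le d}(1-\lambda_l/\lambda_d)(1-\gamma_l)\le o(d).
\]
Every term of this sum is at least $-o(1)$. For fixed $\tau>0$, Lemma~\ref{weyl} bounds $1-\lambda_l/\lambda_d$ away from zero on $l\le(1-\tau)d$. Hence $\sum_{l\le(1-\tau)d}(1-\gamma_l)\le o(d)$. Since $\tau$ is arbitrary,
\begin{equation}\label{filled}
\sum_{l\le d}\gamma_l\ge d-o(d).
\end{equation}

\textbf{Step 3: The projector on the manifold.} Let $\Psi_d=\sum_{l\le d}\psi_l\otimes\psi_l$. We claim that
\begin{equation}\label{cont}
\iint\{\Psi_d-d\,\Lambda(\varrho/h)\}^2=o(d).
\end{equation}
Let $\Psi$ be the kernel in Lemma~\ref{weyl} with $\lambda=2\pi r_0/h$. On $\{\varrho\le Rh\}$ it equals $d\,\Lambda(\varrho/h)+o(d)$ uniformly. Its rank is thus $d+o(d)$, so $\iint(\Psi-\Psi_d)^2=o(d)$ and $\iint\Psi^2=d+o(d)$. The set $\{\varrho\le Rh\}$ has measure $O(1/d)$, so it contributes $o(d)$ to $\iint\{\Psi-d\,\Lambda(\varrho/h)\}^2$. It contributes $d\int_{|z|\le R}\Lambda^2+o(d)$ to $\iint\Psi^2$. Since $\|\Lambda\|_2=1$, the integral of $\Psi^2$ over the complement is $d\int_{|z|>R}\Lambda^2+o(d)$. By Lemma~\ref{sampling}(ii), that of $d^2\Lambda(\varrho/h)^2$ is at most $Cd\int_{|z|>R}\Lambda^2$. Letting $R\to\infty$ proves \eqref{cont}.

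\textbf{Step 4: Return to the sample.} Let $\Gamma=\sum_{j\le d}f_j\otimes f_j$. Then $\iint\Gamma^2=d+o(d)$, and \eqref{filled} says that $\iint\Gamma\Psi_d\ge d-o(d)$. Choose a test function $u$ with $\|u-\Lambda\|_2\le\tau$. By \eqref{cont} and Lemma~\ref{sampling}(ii),
\[
d\iint\Gamma\,u(\varrho/h)\ge d\{1-C\tau-o(1)\},
\]
with $C$ independent of $u$. The left side equals $\langle\Pi,\mathbf N\rangle_F$, where, for $x_i\in Z_a$ and $x_j\in Z_{a'}$,
\[
N_{ij}=\frac{nd}{n_an_{a'}w_iw_j}\iint_{Z_a\times Z_{a'}}u(\varrho/h)=\frac dn\{u(\varrho_{ij}/h)+o(1)\}.
\]
Both $\mathbf N$ and $\T_h[u]$ have $O(n^2/d)$ nonzero entries. The diagonal of $\mathbf N$ has squared norm $O(d^2/n)=o(d)$. Hence $\|\mathbf N-d^{1/2}\T_h[u]\|_F^2=o(d)$. Using Lemma~\ref{sampling}(ii) and letting $\tau\to0$, we obtain
\[
\langle d^{-1/2}\Pi,\T_h[\Lambda]\rangle_F\ge1-o_p(1).
\]
Both matrices have norm $1+o_p(1)$, so their difference tends to zero. With Step 1, this proves the claim for $\hat\K$ when $c=0$.

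\textbf{Step 5: The case $c>0$.} Now $h=\eps$, and we use moments, as is usual for Euclidean random matrices \citep{bordenave2008}. Consider the measure $\nu_n=\eps^m\sum_js_j^2\,\delta_{s_j}$ on $[0,2]$, where $\delta_{s}$ is a point mass. By Lemma~\ref{good}(iii), for every $l\ge1$,
\[
\int t^{2l-2}\,d\nu_n=\eps^m\,\mathrm{tr}\,\bH^l\to b_l(0)=\int\Lambda^{2l}.
\]
Thus $\nu_n$ converges weakly to the image $\nu$ of $\Lambda(\xi)^2d\xi$ under $|\Lambda|$. The measure $\nu$ has no atoms, because $\Lambda$ is analytic and nonconstant. For $t>0$ it follows that $\eps^m\#\{j:s_j>t\}\to\mathrm{vol}\{|\Lambda|>t\}$. As $\eps^md\to c$, we have $s_d\to t_c$.

Let $q$ be a polynomial with $q(0)=0$. The indicators $\one\{j\le d\}$ and $\one\{s_j>t_c\}$ can differ only when $s_j$ lies between $s_d$ and $t_c$. Hence
\begin{align*}
\eps^m\|\hat\K-q(\bH)\|_F^2&\to\int\bigl[\one\{t>t_c\}-q(t^2)/t\bigr]^2d\nu(t)\\
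&=\|N_c\sigma_c-q(\Lambda^2)\|_2^2 .
\end{align*}
Odd polynomials are dense in $L^2(\nu)$ because $\nu$ is carried by $(0,1]$. So this limit can be made arbitrarily small. Let $u_q$ be the inverse Fourier transform of $q(\Lambda^2)$, which is a linear combination of the $b_l$. By Lemma~\ref{good}(ii) and (iii), $\|\eps^{m/2}q(\bH)-\T_\eps[u_q]\|_F\to0$. Plancherel's identity and Lemma~\ref{sampling}(ii) now give
\[
\|\eps^{m/2}\hat\K-N_c\T_\eps[\kappa_c]\|_F\pto0 .
\]
This proves the claim for $\hat\K$ when $c>0$.

\textbf{Step 6: Centering.} U-centering is linear, and by the Cauchy--Schwarz inequality it is bounded in Frobenius norm uniformly in $n\ge4$. For a test function $u$, the row sums of $\T_h[u]$ are $O(h^{m/2})$ by Lemma~\ref{good}(ii). Centering therefore changes $\T_h[u]$ by $O(h^{m/2})$ in Frobenius norm. Approximating $\kappa_c$ by test functions shows that it changes $\hat\K/\|\hat\K\|_F$ by $o_p(1)$.
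\end{proof}

Write $\T^1$ and $\T^2$ for the matrices built from the two samples, each with its own bandwidth, and $\T^{2,\varphi}$ for $\T^2$ after relabeling. Relabeling preserves the Frobenius norm. Theorem~\ref{t1} therefore gives, uniformly in $\varphi$,
\begin{equation}\label{reduce}
\gcor^\varphi=\langle\T^1[\kappa_{c,1}],\T^{2,\varphi}[\kappa_{c,2}]\rangle_F+o_p(1),
\end{equation}
where $\kappa_{c,1}$ and $\kappa_{c,2}$ are the kernels for dimensions $m_1$ and $m_2$.

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $J'(x)$ be the differential of $F$ in orthonormal bases for $g_1$ and $g_2$. It is a positive multiple of $DF(x)$. For a compact set $E\subset E_l$, the area formula and injectivity give
\[
\int_E|\det J'|\,dP_1=P_2\{F(E)\}=P_1(E).
\]
Hence $|\det J'|=1$ and $J'=J$ almost everywhere.

Let $u$ be a test function, and let $x\in E_l$ be a density point of $E_l$. In the integral
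\[
h^{-m}\int u\{\varrho_1(x,x')/h\}\,u\{\varrho_2(F(x),F(x'))/h\}\,dP_1(x')
\]
we may replace $F$ by $F_l$ at a cost $o(1)$. The substitution $x'=\exp_x(hz)$ then shows that it converges to $\int u(z)u\{J(x)z\}\,dz$. The integral is bounded uniformly in $x$ and $h$. Dominated convergence and Lemma~\ref{sampling}(i) give
\begin{equation}\label{pair}
\langle\T^1_h[u],\T^2_h[u]\rangle_F\pto\E\int u(z)\,u\{J(x)z\}\,dz
\end{equation}
for any sequence $h\to0$ with $h\ge\eps$. By Lemma~\ref{sampling}(ii) and $|\det J|=1$, this extends to every radial $u\in L^2$.

(i) Take $u=\kappa_c$. By Plancherel's identity and a change of variables,
\[
\int\kappa_c(z)\kappa_c(Jz)\,dz=\int\sigma_c(\xi)\sigma_c(J^{-\top}\xi)\,d\xi=\Omega_c(J^\top)=\Omega_c(J).
\]
The convergence follows from \eqref{reduce} and \eqref{pair}. We have $\Omega_c>0$, because $\sigma_c$ is nonnegative and is positive near the origin. By the Cauchy--Schwarz inequality, $\Omega_c(J)\le1$, with equality exactly when $\sigma_c\circ J=\sigma_c$ almost everywhere. This holds if $J$ is orthogonal. Conversely, equality implies that $J$ preserves the bounded radial set $\{\sigma_c>\sigma_c(0)/2\}$ up to a null set. The second-moment matrix of this set is a positive multiple of the identity, so $JJ^\top$ is the identity.

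(ii) By Lemma~\ref{good}(i), $\|(nk)^{-1/2}\A-\T_\eps[\one_\B]\|_F^2\le C\delta$ for each graph. Apply \eqref{pair} with bandwidth $\eps$ and $u=\one_\B$. The fraction of common edges converges to $\E\,\Omega_0\{J(x)\}$, which is the limit in (i).

(iii) We may take $J=\mathrm{diag}(t^2,t^{-2})$ with $t^4=\ell_1/\ell_2$. The set $J^{-1/2}\B\cap J^{1/2}\B$ has area $\Omega_0(J)$, and the axes and diagonals cut it into eight congruent sectors. The map $J^{1/2}$ sends the sector $0\le z_2\le z_1$ onto a sector of $\B$ with angle $\arctan t^{-2}$. Therefore
\[
\Omega_0(J)=\frac4\pi\arctan\sqrt{\ell_2/\ell_1}=\frac2\pi\arccos\frac{\ell_1-\ell_2}{\ell_1+\ell_2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $u_1$ and $u_2$ be test functions of unit norm. Let $\chi:M_2\times M_2\to[0,1]$ be continuous and equal to one near the diagonal. For large $n$, $\chi(y_i,y_j)=1$ wherever $\T^2[u_2]_{ij}\ne0$. The Cauchy--Schwarz inequality and Lemma~\ref{sampling} give
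\[
\langle\T^1[u_1],\T^2[u_2]\rangle_F^2\le h_1^{-m_1}\E\bigl[u_1\{\varrho_1(x,x')/h_1\}^2\,\chi(y,y')\bigr]+o_p(1),
\]
where $(x',y')$ is an independent copy of $(x,y)$.

The first term on the right converges to $\E\chi(y,y^*)$ for every continuous $\chi$. Indeed, the integral operators with kernels $h_1^{-m_1}u_1(\varrho_1/h_1)^2$ are uniformly bounded on $L^2(P_1)$ and converge to the identity on continuous functions. They therefore converge strongly. Applied to conditional expectations given $x$, this proves the claim when $\chi(y,y')=\chi_1(y)\chi_2(y')$. The general case follows from the Stone--Weierstrass theorem.

Now let $\chi$ decrease to the indicator of the diagonal, let $u_1\to\kappa_{c,1}$ and $u_2\to\kappa_{c,2}$ in $L^2$, and use \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
\textbf{Step 1: Approximate correspondences.} Both $(y_i)$ and $(F(x_i))$ are i.i.d.\ samples from $P_2$, so Lemmas~\ref{sampling} and~\ref{good} apply to each. By the hypothesis of (i), there is $\tau_n\to0$ such that, with probability tending to one, $\varrho_2(y_{\varphi(i)},F(x_i))\le\tau_nh$ for all but $\tau_nn$ indices.

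For a test function $u$, compare $\T^{2,\varphi}[u]$ with the matrix built from $(F(x_i))$. Each has $O(nh^m)$ nonzero entries per row, of size $O(n^{-1}h^{-m/2})$. Outside the exceptional rows and columns, their entries differ by $o(n^{-1}h^{-m/2})$. Their difference thus tends to zero in Frobenius norm. Lemma~\ref{sampling}(ii) extends this to $u=\kappa_c$. Part (i) now follows from \eqref{reduce} and \eqref{pair}.

\textbf{Step 2: Prescribing the distortion.} Let $m_1=m_2=m$, and fix $J_0$ with $\det J_0=1$. We construct a correspondence for which $J(x)$ has the singular values of $J_0$ almost everywhere. See \citet{goldstein2025} for related constructions in Euclidean domains.

Let $E\subset M$ have positive measure. In a bounded coordinate chart that meets $E$ in positive measure, apply Lemma~\ref{alberti} to each row of the square root of the matrix of $g$. This gives a $C^1$ map $\Phi$ into $\mR^m$ whose differential is a linear isometry on a subset of $E$ of positive measure. Near a density point belonging to this subset, $\Phi$ is a diffeomorphism. Thus $E$ contains a compact set $E'$ of positive measure, lying in a $C^1$ chart $\Phi$ whose differential is isometric at every point of $E'$.

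Apply this to any two sets of positive measure in $M_1$ and $M_2$, obtaining $(E_1',\Phi_1)$ and $(E_2',\Phi_2)$. By Fubini's theorem, there is $z$ such that $J_0\Phi_1(E_1')+z$ meets $\Phi_2(E_2')$ in positive volume. The map $\Phi_2^{-1}(J_0\Phi_1+z)$ then restricts to a measure-preserving bijection between compact subsets of positive measure, and it has the required singular values there.

Take a maximal family of such restrictions with disjoint domains and disjoint images. It is countable. The uncovered parts of $M_1$ and $M_2$ have equal measure, which must be zero by maximality. The union of the family, extended arbitrarily on a null set, is the required correspondence.

\textbf{Step 3: Proof of (ii).} Taking $J_0$ to be the identity gives a conformal correspondence $F$. By Lemma~\ref{good}(ii), the samples $(y_i)$ and $(F(x_i))$ have the same count in each cell of $M_2$, up to a factor $1+o(1)$. Some permutation therefore puts $y_{\varphi(i)}$ in the cell of $F(x_i)$ for all but $o(n)$ indices. The cells have diameter $o(h)$, so (i) gives $\gcor^\varphi\pto1$.

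For $m\ge2$, take $J_0=\mathrm{diag}(t,1/t,1,\dots,1)$ with $t\ge1$. Approximating $\sigma_c$ by test functions shows that $\Omega_c(J_0)$ is continuous in $t$ and tends to zero as $t\to\infty$. It equals one at $t=1$, so it takes every value in $(0,1]$.

\textbf{Step 4: Proof of (iii).} The quantity $2(1-\gcor^\varphi)$ is the squared distance between the two normalized centered matrices. We bound this distance below by a quantity that does not depend on $\varphi$.

Suppose $c=0$. Both $\T^1$ and $\T^2$ then have the prefactor $d^{1/2}/n$. For $t>0$ and $a=1,2$, put $u_a=\min(|\kappa_{0,a}|,t)$. This truncation is an entrywise contraction, so
\[
\|\T^1[\kappa_{0,1}]-\T^{2,\varphi}[\kappa_{0,2}]\|_F\ge\bigl|\|\T^1[u_1]\|_F-\|\T^2[u_2]\|_F\bigr|\pto\bigl|\|u_1\|_2-\|u_2\|_2\bigr|.
\]
The classical Bessel asymptotics give, for a constant $C_m>0$,
\[
\Lambda(\xi)=C_m|\xi|^{-(m+1)/2}\bigl[\cos\{2\pi r_0|\xi|-(m+1)\pi/4\}+O(|\xi|^{-1})\bigr].
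\]
Splitting the integral at a radius of order $t^{-2/(m_a+1)}$ shows that $\|u_a\|_2^2\asymp t^{2/(m_a+1)}$ as $t\to0$. The limit above is therefore positive for small $t$.

Suppose $c>0$. For $t>0$, consider the Frobenius distance from $\hat\K/\|\hat\K\|_F$ to the set of symmetric matrices whose eigenvalues are at most $t(k/n)^{1/2}$. This distance is a $1$-Lipschitz function of the matrix and is invariant under relabeling. Its square is
\[
\eps^m\sum_{j\le d}\Bigl(\frac{s_j}{\eps^{m/2}\|\hat\K\|_F}-t\Bigr)_+^2\pto\|(\sigma_c-t)_+\|_2^2,
\]
by Step 5 of the proof of Theorem~\ref{t1}. The function $\sigma_c$ has a unique, nondegenerate maximum at the origin. So the limit vanishes for $t\ge\sigma_c(0)$, and it has order $\{\sigma_c(0)-t\}^{2+m/2}$ just below that value. The limits for $m_1$ and $m_2$ consequently differ for some $t$.

In both cases Theorem~\ref{t1} transfers the lower bound to the centered matrices, and the bound depends only on $m_1$, $m_2$ and $c$.
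\end{proof}

\end{document}
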